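# Regret Bounds for Adaptive Linear Quadratic Control with Ill-Conditioned and Singular Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how the regret of controlling an unknown, controllable linear system depends on the quadratic cost. Existing $\tilde O(\sqrt T)$ bounds deteriorate as the cost matrices $Q,R$ approach singularity or the optimal closed loop approaches instability. For costs of norm one, we give a controller with regret $\tilde O(\sqrt T+\log\kappa)$, where $\kappa=1/\lambda_{\min}(R)$. The bound does not depend on $Q\succeq0$, on observability, or on the stability margin of the optimal controller. A lower bound shows that $\sqrt T+\min(T,\log\kappa)$ is the minimax order, up to powers of $\log T$. With a single input, the dependence on $\kappa$ also disappears. We further obtain $\tilde O(\sqrt T)$ regret for every positive semidefinite cost, even when no stabilizing controller attains the optimal value.

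## 1. Introduction

In adaptive linear quadratic (LQ) control, a learner steers an unknown linear system and pays a known quadratic cost. Its regret is its total cost minus the optimal average cost accumulated over the same period. Degenerate costs are common: minimum variance control has $R=0$, and regulating a single output gives a $Q$ of rank one. Near such costs the optimal gain can be arbitrarily large, and its closed-loop poles can be arbitrarily close to the unit circle. We prove that, for controllable systems, this adds only a logarithmic term to the regret, and that this term is necessary.

Abbasi-Yadkori and Szepesvári (2011, Theorem 2) proved an $\tilde O(\sqrt T)$ bound for an optimistic controller. They take $Q,R\succ0$. Their Assumption A4 asks that all candidate models have bounded optimal gains and optimal closed loops of norm at most $\rho<1$. Their bound is multiplied by powers of the gain bound and of $1/(1-\rho)$.

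Later work made the rate computationally attainable (Cohen et al., 2019; Mania et al., 2019), found its optimal dependence on dimension (Simchowitz and Foster, 2020), and refined the type of guarantee and the initial stabilization (Jedra and Proutiere, 2022; Wang and Janson, 2022; Lale et al., 2022). These results need positive definite costs. For example, Simchowitz and Foster normalize to $R=I$ and $Q\succeq I$, and undoing this multiplies $\sqrt T$ by powers of the inverse smallest eigenvalues.

The closest results for degenerate costs are of two kinds. Plevrakis and Hazan (2020) and Cassel et al. (2022) allow convex costs, but compete with controllers of a prescribed stability margin and pay polynomially for it. Vignola et al. (2026) allow singular $R$ in structured problems, but need $Q\succ0$ and a lower bound on $R+B^\top PB$, where $P$ is the Riccati solution. Liu (2026) allows an observable $Q\succeq0$ with $R\succ0$, with constants that depend on the instance. We know of no earlier $\tilde O(\sqrt T)$ bound that is uniform in $Q$, or that covers all semidefinite costs against all stabilizing gains.

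A degenerate cost can require very accurate estimates in some directions. We exploit the fact that these directions are also cheap to excite. Our algorithm explores until its prediction error along any trajectory is small *relative to that trajectory's cost*. Related ideas appear in least costly identification (Bombois et al., 2006) and in Plevrakis and Hazan (2020).

Several tools are borrowed. The determinant potential and the confidence bound follow Abbasi-Yadkori and Szepesvári (2011), and large probing inputs follow Chen and Hazan (2021). The implementation of the final controller and its closed-loop formula come from system level synthesis (Wang et al., 2019; Dean et al., 2018). Lemma 6 uses the return difference identity of Kalman (1964). Lemma 7 is a quantitative relative of null controllability with vanishing energy (Priola and Zabczyk, 2003). Lemma 8 adapts the maximal determinant argument of Awerbuch and Kleinberg (2008).

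## 2. Notation and conventions

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. A sequence $h=(h_t)_{t\ge0}$ of vectors or matrices is identified with the series $h(\zeta)=\sum_th_t\zeta^t$, so products are convolutions. It is *stable* if it decays geometrically, and has *length $k$* if $h_t=0$ for $t\ge k$. For $W\succeq0$, let

$$\|h\|_2^2=\sum_t\|h_t\|_F^2,\qquad \|h\|_W=\|W^{1/2}h\|_2,\qquad \|h\|_\infty=\max_{|\zeta|=1}\|h(\zeta)\|.$$

The inner product of $\|\cdot\|_W$ is $\langle\cdot,\cdot\rangle_W$. We use that $\|gh\|_2\le\|g\|_\infty\|h\|_2$, and that $\|h\|_\infty\le\sqrt k\|h\|_2$ when $h$ has length $k$.

The constants $c,C,C_1,C_2$ and those hidden in $\lesssim$ and $O(\cdot)$ depend only on the parameters $n,d,L,S,\nu$ defined below. In particular, they never depend on $Q$ or $R$.

## 3. The Linear Quadratic Problem

The state $x_t\in\mathbb R^n$, the control $u_t\in\mathbb R^d$ and the cost satisfy

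$$x_{t+1}=A_*x_t+B_*u_t+w_{t+1},\qquad c_t=x_t^\top Qx_t+u_t^\top Ru_t,\qquad x_0=0.$$

The matrices $Q,R\succeq0$ are known and scaled so that $\max(\|Q\|,\|R\|)=1$. A gain $K$ is stabilizing if $A_*+B_*K$ has spectral radius below one. For $\eta\ge0$, let $J_\eta$ be the infimum over stabilizing gains of the average cost with matrices $Q+\eta I$ and $R+\eta I$. Put $J_*=J_0$ and

$$R(T)=\sum_{t=0}^T(c_t-J_*).$$

For $Q,R\succ0$ this is the regret of Abbasi-Yadkori and Szepesvári (2011). Since $J_\eta$ is an infimum of nondecreasing affine functions of $\eta$, it is concave and $J_\eta\downarrow J_*$ as $\eta\downarrow0$.

### 3.1. Assumptions

Write $p=n+d$, $\Theta^\top=(A,B)$ and $z_t^\top=(x_t^\top,u_t^\top)$.

**Assumption A1** The noise is adapted to a filtration $(\mathcal F_t)$, with $\mathbb E[w_{t+1}|\mathcal F_t]=0$ and $\mathbb E[w_{t+1}w_{t+1}^\top|\mathcal F_t]=I$. For every coordinate $j$ and real $s$, $\mathbb E[e^{sw_{t+1,j}}|\mathcal F_t]\le e^{s^2L^2/2}$.

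**Assumption A2** For some $\nu>0$, the parameter $\Theta_*$ lies in

$$\mathcal S=\{\Theta:\ \|\Theta\|_F\le S,\ \ \sigma_n([B\ AB\ \cdots\ A^{n-1}B])\ge\nu\},$$

where $\sigma_n$ is the $n$th singular value.

**Assumption A3** The learner is given $L$, $S$ and $\nu$.

No stabilizing gain is supplied. Let $\mathcal S'$ be defined like $\mathcal S$, with $2S$ and $\nu/2$. By compactness it contains a neighborhood of $\mathcal S$ of constant radius.

### 3.2. Parameter estimation

We use least squares with forgetting, which keeps the confidence radius small even when the design matrix becomes exponentially large. Let $\gamma=1-1/(20p)$. Given a block $z=(z_t)$ of consecutive observations, an *update* replaces $(V,\hat\Theta)$ by

$$V_+=\gamma V+\sum_tz_tz_t^\top,\qquad \hat\Theta_+=\hat\Theta+V_+^{-1}\sum_tz_t(x_{t+1}-\hat\Theta^\top z_t)^\top.$$

Throughout, $\Delta=\hat\Theta-\Theta_*$.

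**Lemma 1** *Given the history at the start of the block, with probability at least $1-\delta'$,*

$$\|V_+^{1/2}\Delta_+\|\le\sqrt\gamma\,\|V^{1/2}\Delta\|+L\sqrt{np\log(1+2\|z\|_{V^{-1}}^2)+2n\log(n/\delta')}.$$

**Proof** We have $V_+\Delta_+=\gamma V\Delta+\sum_tz_tw_{t+1}^\top$. Multiply by $V_+^{-1/2}$. For the first term use $V_+\succeq\gamma V$. For the second, apply Theorem 14 to each noise coordinate and use $\det V_+/\det(\gamma V)\le(1+2\|z\|_{V^{-1}}^2)^p$. ∎

### 3.3. The design of the controller

Fix $\eta\in(0,1]$ and define

$$M=\operatorname{diag}(Q,R)+\eta I,\qquad D_\Theta(\zeta)=(I_n,0)-\zeta\Theta^\top,\qquad N_\Theta(z)^2=\|z\|_M^2+\|D_\Theta z\|_2^2.$$

The coefficient $(D_\Theta z)_t=x_t-\Theta^\top z_{t-1}$, with $z_{-1}=0$, is the disturbance that model $\Theta$ needs in order to produce $z$. So $N_\Theta(z)$ is small when $z$ is cheap and nearly feasible. We write $D_*,N_*$ when $\Theta=\Theta_*$. Then

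$$D_*=D_{\hat\Theta}+\zeta\Delta^\top,\qquad |N_*(z)-N_{\hat\Theta}(z)|\le\|\Delta^\top z\|_2\le\|V^{1/2}\Delta\|\,\|z\|_{V^{-1}}.\tag{1}$$

A *response* of $\Theta$ is a stable $p\times n$ series $G$ with $D_\Theta G=I_n$. Its columns are noiseless trajectories started at the basis vectors. Let $G^m(\Theta)$ minimize $\|G\|_M$ among responses of length $m$.

The algorithm uses a large integer $\Lambda$ and the parameters

$$\ell=\lceil\log(\Lambda T/\delta)\rceil,\qquad m=2n\lceil\sqrt T\rceil,$$

$$(k_1,b_1)=(n+1,\ \Lambda\ell),\qquad (k_2,b_2)=\big(3m,\ \Lambda\lceil\sqrt{T\ell}+\ell\rceil\big).$$

> **Algorithm 1.** Inputs: $T,\delta,\eta,\Lambda,Q,R$. Start from $V=I$ and $\hat\Theta=0$.
>
> For phase $i=1,2$, set $(k,b)=(k_i,b_i)$ and repeat the following *round*.
>
> 1. **Probe.** For $j=1,\dots,d$, apply $\sqrt{\Lambda b}\,e_j$ followed by $n$ zero controls. Update with this block of $d(n+1)$ steps.
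> 2. **Settle.** Let $K_0$ be the optimal gain of $\hat\Theta$ for identity cost matrices. Apply $u_t=K_0x_t$ for $b$ steps.
> 3. **Test.** Find $\bar z=(\bar x,\bar u)$ of length $k$ minimizing $N_{\hat\Theta}(\bar z)$ subject to $\|\bar z\|_{V^{-1}}=1$. If $N_{\hat\Theta}(\bar z)^2\ge b$, end the phase.
> 4. **Track.** Counting time from zero, apply $u_t=\bar u_t+K_0(x_t-\bar x_t)$ for $t<k$. Update with this block.
>
> **Commit.** Let $\hat G=G^m(\hat\Theta)$, with state rows $\hat G^x$ and control rows $\hat G^u$. Counting time from zero, apply
> $$\hat w_t=x_t-\sum_{j=1}^t\hat G^x_j\hat w_{t-j},\qquad u_t=\sum_{j=0}^t\hat G^u_j\hat w_{t-j}.$$

If $\hat\Theta$ is not controllable, $K_0$ and $\hat G$ are taken to be zero. The test is a symmetric eigenvalue problem, and $\hat G$ solves a linearly constrained least squares problem. Both have size $O(\sqrt T)$.

## 4. Analysis

We state the upper and lower bounds first. The rest of the section proves the upper bound.

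**Theorem 2** *Let A1–A3 hold, and let $\Lambda$ be a sufficiently large constant depending only on $n,d,L,S,\nu$. Let $T\ge2$, $\delta\in(0,1)$ and $Q\succeq0$. In each case below, the bound for Algorithm 1 holds with probability at least $1-\delta$.*

*(i) If $R\succeq I/\kappa$ and $\eta=\kappa^{-1}T^{-n-1}$, then*

$$R(T)\le C\Big(\sqrt{T\log(T/\delta)}\,\log T+\log(T/\delta)\log(\kappa T)\Big).$$

*(ii) If $d=1$ and $\eta=T^{-n-1}$, the same bound holds with $\kappa=1$ for every $R\succeq0$.*

*(iii) For any $d$ and $R\succeq0$, the choice $\eta=e^{-\sqrt T}$ gives*

$$R(T)\le C\sqrt T\log^{3/2}(T/\delta)+C',$$

*where $C'$ depends on $(\Theta_*,Q,R)$ but not on $T$ or $\delta$.*

**Theorem 3** *Let $n=d=2$, $S=2$, $\nu=1$, $Q=I$ and $R=I/\kappa$, with independent standard Gaussian noise. There are absolute constants $c,T_0>0$ such that, for all $T\ge T_0$, all $\kappa\ge1$ and every possibly randomized controller, some $\Theta_*\in\mathcal S$ satisfies*

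$$\mathbb P\Big(R(T)\ge c\big(\sqrt T+\min(T,\log\kappa)\big)\Big)\ge\tfrac14.$$

Theorem 3 is proved in Appendix D.

**Remark 4** By (7) below and Lemma 6, the choice $\eta=1$ gives regret $O(T)$ at fixed confidence. So at any fixed $\delta<1/4$, the two theorems match up to a factor of order $\log^{3/2}T$.

Assumption A3 serves only to choose $\Lambda$. By (7), the choice $\Lambda=\lceil\log T\rceil$ works for every controllable system and all large $T$, at the price of a factor $\log^2T$.

We have not optimized the dependence on $n,d,S,\nu$, which may be exponential in the dimension. For well-conditioned costs and a given stabilizing gain, the bound of Simchowitz and Foster (2020) is better in dimension and in logarithms. Poor controllability is known to make learning harder (Ziemann and Sandberg, 2022).

### 4.1. Bounding the optimal responses

The lemmas of this subsection are deterministic. They hold for any $\Theta\in\mathcal S'$ and any block diagonal $M$ with $0\prec M\preceq2I$. The first is proved in Appendix B.

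**Lemma 5** *If $k\ge2n$ and $v$ has length $k+1$, there is a $z$ of length $k$ with $D_\Theta z=v$ and $\|z\|_2\lesssim\|v\|_2$. There is also a response $G^0$ of length $n$ with $\|G^0\|_\infty\lesssim1$.*

Since $M\succ0$ and $\Theta$ is controllable, the Riccati equation has a unique solution $P\succ0$. The associated gain $K$ is stabilizing, and the optimal average cost is $\operatorname{trace}P$ (Bertsekas, 2001). Put

$$\Phi=A+BK,\qquad G^\infty=\begin{pmatrix}I\\K\end{pmatrix}(I-\zeta\Phi)^{-1}.$$

Then $G^\infty$ is a response. Its Euclidean norm can be arbitrarily large, but its cost is bounded at every frequency.

**Lemma 6** *Every response $G$ satisfies*

$$\|G\|_M^2=\operatorname{trace}P+\|G-G^\infty\|_M^2.\tag{2}$$

*Moreover, $\operatorname{trace}P\lesssim1$ and $\|M^{1/2}(G^\infty-G^0)\|_\infty\lesssim1$.*

**Proof** Let $M_u$ be the control block of $M$, and set $U=(M_u+B^\top PB)^{1/2}(-K,I)$. The Riccati equation states that, for every real or complex vector $z=(x,u)$,

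$$\|M^{1/2}z\|^2+\|P^{1/2}\Theta^\top z\|^2-\|P^{1/2}x\|^2=\|Uz\|^2.\tag{3}$$

Summing along the columns of $G$ gives $\|G\|_M^2=\operatorname{trace}P+\|UG\|_2^2$. The columns of $G-G^\infty$ are noiseless trajectories started at zero, and $UG^\infty=0$. Summing along them gives $\|G-G^\infty\|_M^2=\|UG\|_2^2$. This proves (2). Taking $G=G^0$ gives $\operatorname{trace}P\lesssim1$, and (3) then gives $\|U\|\lesssim1$.

Let $|\zeta|=1$ and $z=(G^\infty-G^0)(\zeta)\xi$ for a unit vector $\xi$. Since $D_\Theta(\zeta)z=0$, we have $x=\zeta\Theta^\top z$, so the two terms of (3) that contain $P$ cancel. Hence $\|M^{1/2}z\|=\|Uz\|=\|UG^0(\zeta)\xi\|\lesssim1$. ∎

Truncating $G^\infty$ would require a stability margin. We instead cancel its poles with a filter.

**Lemma 7** *For $m\ge2n$, the response $G^m=G^m(\Theta)$ satisfies $\|G^m-G^\infty\|_M\lesssim m^{-1/2}$ and $\|M^{1/2}G^m\|_\infty\lesssim1$.*

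**Proof** Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $\Phi$, and let $r=\lfloor m/n\rfloor-1\ge m/(3n)$. Define

$$g_i(\zeta)=\frac1r\sum_{j=1}^r(\lambda_i\zeta)^j,\qquad f=\prod_{i=1}^n(1-g_i).$$

As $|\lambda_i|<1$, we have $\|g_i\|_\infty\le1$ and $\|g_i\|_2\le r^{-1/2}$. Thus $\|f\|_\infty\le2^n$. The identity $1-f=\sum_ig_i\prod_{j<i}(1-g_j)$ gives $\|1-f\|_2\le2^nr^{-1/2}$.

The polynomial $f$ is real. Each $1-g_i$ is divisible by $1-\lambda_i\zeta$, so $f$ is divisible by $\det(I-\zeta\Phi)$. Therefore

$$G^f=G^0+f\,(G^\infty-G^0)$$

is a response of length $nr+n\le m$. Lemma 6 gives $\|M^{1/2}G^f\|_\infty\lesssim1$ and

$$\|G^f-G^\infty\|_M=\|(1-f)(G^\infty-G^0)\|_M\lesssim m^{-1/2}.$$

By (2) and minimality, $G^m$ is at least as close to $G^\infty$ as $G^f$ is. Finally, $\|M^{1/2}(G^m-G^f)\|_\infty\le\sqrt m\,\|G^m-G^f\|_M\lesssim1$. ∎

The next lemma, proved in Appendix C, limits what long experiments can add to short ones. It is the reason why $\log\kappa$ is added to $\sqrt T$ rather than multiplied by it.

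**Lemma 8** *Let $W\succeq0$. If $\|z\|_W\le N_\Theta(z)$ for all $z$ of length $n+1$, then $\|z\|_W\lesssim k^nN_\Theta(z)$ for all $k\ge1$ and all $z$ of length $k$.*

### 4.2. Regret Decomposition

Let $t_0$ be the time at which the algorithm commits. Since $J_\eta\ge0$, we have $R(T)\le R_1+R_2+R_3$, where

$$R_1=\sum_{t<t_0,\ t\le T}c_t,\qquad R_2=\sum_{t_0\le t\le T}(c_t-J_\eta),\qquad R_3=(T+1)(J_\eta-J_*).$$

For the analysis, a round that is in progress at time $T$ is allowed to finish. At most $T+1$ rounds begin by time $T$, and we consider only these.

Let $\mathcal E$ be the event that, in each such round, the noise has total squared norm at most $Cb$ and the updates satisfy Lemma 1 with $\delta'=\delta/(8(T+1))$. A round lasts $O(b)$ steps and $b\ge\ell$. Lemmas 1 and 15(a) and a union bound therefore give $\mathbb P(\mathcal E)\ge1-\delta/2$.

From now on $\Lambda$ is any sufficiently large integer. Hidden constants do not depend on it.

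### 4.3. Bounding $R_1$

**Lemma 9** *On $\mathcal E$, the following hold in every round.*

*(a) The round costs $O(\Lambda b)$ and ends with $\|x\|^2\le C_1b$. After each update, $\|V^{1/2}\Delta\|\le C_2\sqrt\ell$ and $V\succeq I$.*

*(b) The probe satisfies $\|z\|_2^2\lesssim\Lambda b$. At the test, $V\succeq c\Lambda bI$ and $\hat\Theta\in\mathcal S'$.*

*(c) If tracking occurs, then $N_*(\bar z)\le2\sqrt b$, and the observed block satisfies $\|z-\bar z\|_2^2\lesssim b$ and $\frac12\le\|z\|_{V^{-1}}\le\frac32$.*

**Proof** We use induction over rounds. The bounds on $x$, $\Delta$ and $V$ in (a) hold initially. They carry over between phases because $b_2\ge b_1$. We choose $\Lambda$ after $C_1,C_2$, so that none of the hidden constants below depends on $C_1$ or $C_2$.

*Updates.* We will see that every block has $\|z\|_{V^{-1}}^2\lesssim\Lambda b$. Since $\log(\Lambda b)\lesssim\ell$, the last term in Lemma 1 is then at most $C\sqrt\ell$. The bound on $\|V^{1/2}\Delta\|$ is thus preserved with $C_2=\max(S,C/(1-\sqrt\gamma))$.

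*Probe.* By linearity, the matrix with columns $z_t$ equals $\sqrt{\Lambda b}\,Z+O(\sqrt{(C_1+1)b})$, where $Z$ is the matrix of Lemma 16. For large $\Lambda$ this gives

$$c\Lambda bI\preceq\sum_tz_tz_t^\top\preceq C\Lambda bI,$$

and the final state has squared norm $O(\Lambda b)$. As $V\succeq I$ before the update, $\|z\|_{V^{-1}}^2\lesssim\Lambda b$. After the update, $\|\Delta\|\lesssim C_2\sqrt{\ell/(\Lambda b)}\le C_2/\Lambda$. This proves (b).

*Settle.* Let $P_0$ and $\Phi_0$ be the Riccati solution and closed loop of $\hat\Theta$ for identity costs. Then $P_0=I+K_0^\top K_0+\Phi_0^\top P_0\Phi_0$, and $\|P_0\|\lesssim1$ by Lemma 6. Hence $\|K_0\|\lesssim1$, and $\Phi_0$ contracts the $P_0$-norm by a constant factor. For large $\Lambda$ the same is true of $A_*+B_*K_0$. So, for a constant $\rho_0<1$,

$$\|(A_*+B_*K_0)^j\|\lesssim\rho_0^j.\tag{4}$$

Settling therefore costs $O(\Lambda b)$. Since $b\ge\Lambda$, it ends with $\|x\|^2\lesssim\Lambda b\rho_0^{2b}+b\lesssim b$.

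*Track.* By (1), $N_*(\bar z)\le\sqrt b+C_2\sqrt\ell\le2\sqrt b$. Put $v=D_*\bar z$ and $y_t=x_t-\bar x_t$. Then

$$y_0=x_0-v_0,\qquad y_{t+1}=(A_*+B_*K_0)y_t+w_{t+1}-v_{t+1}\quad(t<k).$$

By (4), $\sum_{t\le k}\|y_t\|^2\lesssim b$. Hence $\|z-\bar z\|_2^2\lesssim b$, and the cost is at most $\|z\|_M^2\lesssim b$. Since $\bar x_k=0$, we also have $\|x_k\|^2\lesssim b$. This bound and the one after settling determine $C_1$.

By (b), $\|z-\bar z\|_{V^{-1}}^2\lesssim1/\Lambda$, which is at most $1/4$ for large $\Lambda$. This proves (c). After the update, $V\succeq\gamma c\Lambda bI\succeq I$. ∎

When a phase ends, the test gives $\|z\|_{V^{-1}}\le b^{-1/2}N_{\hat\Theta}(z)$ for every $z$ of length $k$. Put $\epsilon=C_2\sqrt{\ell/b}\le C_2\Lambda^{-1/2}\le1/2$. By (1), all such $z$ satisfy

$$\|\Delta^\top z\|_2\le\epsilon N_{\hat\Theta}(z)\le2\epsilon N_*(z),\qquad \|z\|_{V^{-1}}\le2b^{-1/2}N_*(z).\tag{5}$$

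When squared, these are inequalities between real quadratic forms. They therefore extend to complex and matrix-valued $z$.

**Lemma 10** *On $\mathcal E$, $R_1\lesssim\Lambda b_1\log(2/\eta)+\Lambda b_2\log T$.*

**Proof** By Lemma 9(a) it suffices to count rounds. Every update satisfies $\det V_+\ge\gamma^p(1+\|z\|_{V^{-1}}^2)\det V$. By Lemma 9(c), $\det V$ grows between consecutive tests of a phase by a factor of at least $\frac54\gamma^{2p}\ge\frac98$.

In phase 1, a tracked reference has $\|\bar z\|_2^2\le b_1/\eta$. Every block thus has $\|z\|_2^2\lesssim\Lambda b_1/\eta$, and summing the geometric weights gives $\operatorname{trace}V\lesssim\Lambda b_1/\eta$. At the first test $V\succeq c\Lambda b_1I$. So there are $O(\log(2/\eta))$ rounds.

Let $V_1$ be the value of $V$ at the end of phase 1. By (5), Lemma 8 applies to $\Theta_*$ with $W=(b_1/4)V_1^{-1}$. Every tracked reference of phase 2 therefore has

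$$\|\bar z\|_{V_1^{-1}}^2\lesssim k_2^{2n}N_*(\bar z)^2/b_1\lesssim k_2^{2n}b_2/b_1\lesssim T^{n+1}.$$

By Lemma 9 and $V_1\succeq c\Lambda b_1I$, the same bound holds for every block used in an update of phase 2. Thus $\operatorname{trace}(V_1^{-1}V)\lesssim T^{n+1}$ throughout that phase. At its first test $\det V\ge\gamma^p\det V_1$. So there are $O(\log T)$ rounds. ∎

### 4.4. Bounding $R_2$

We work on $\mathcal E\cap\{t_0\le T\}$ and count time from $t_0$. We write $w_0=x_0$, so that $\|w_0\|^2\lesssim b_2$. Inequality (5) holds for length $3m$ with $\epsilon=C_2\sqrt{\ell/b_2}$.

**Lemma 11** *The closed loop is $z=Gw$, where $G$ is a response of $\Theta_*$ with*

$$\|M^{1/2}G\|_\infty\lesssim1,\qquad \|G\|_M^2\le J_\eta+C(\epsilon^2+1/m).$$

**Proof** By construction $z=\hat G\hat w$. Put $E=\zeta\Delta^\top\hat G$. Then (1) gives $w=D_*z=(I+E)\hat w$.

*Stability.* Fix $|\zeta_0|=1$ and a unit vector $\xi\in\mathbb C^n$. Let $y=\hat G\xi\sum_{j<2m}(\zeta/\zeta_0)^j$. This sequence has length $3m$, and $N_{\hat\Theta}(y)^2\lesssim m$ by Lemma 7. For $m\le t<2m$ we have $y_t=\zeta_0^{-t}\hat G(\zeta_0)\xi$. By (5),

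$$m\|E(\zeta_0)\xi\|^2\le\|\Delta^\top y\|_2^2\lesssim\epsilon^2m.$$

Thus $\|E\|_\infty\lesssim\epsilon$, which is at most $1/2$ for large $\Lambda$. By the maximum principle, $I+E$ is invertible on the closed unit disc. Hence $G=\hat G(I+E)^{-1}$ is stable and $D_*G=I$. Since $G-\hat G=-\hat GE(I+E)^{-1}$, Lemma 7 gives

$$\|M^{1/2}G\|_\infty\lesssim1,\qquad \|G-\hat G\|_M\lesssim\epsilon.\tag{6}$$

*Cost.* Let $h=\hat G-G^m(\Theta_*)$. The series $D_*h=E$ has length $m+1$ and $\|E\|_2\lesssim\epsilon$. Applying Lemma 5 to its columns gives a $Y$ of length $m$ with

$$D_*Y=0,\qquad \|h-Y\|_2\lesssim\epsilon.$$

By (1) and (5), $\|D_{\hat\Theta}Y\|_2=\|\Delta^\top Y\|_2\le2\epsilon\|Y\|_M$. A second application of Lemma 5 gives a $\hat Y$ of length $m$ with

$$D_{\hat\Theta}\hat Y=0,\qquad \|Y-\hat Y\|_2\lesssim\epsilon\|Y\|_M.$$

Minimality of the two responses means that $\langle G^m(\Theta_*),Y\rangle_M=\langle\hat G,\hat Y\rangle_M=0$. Therefore

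$$\|Y\|_M^2=\langle Y-h,Y\rangle_M+\langle\hat G,Y-\hat Y\rangle_M\lesssim\epsilon\|Y\|_M,$$

and so $\|h\|_M\lesssim\epsilon$. Together with (6) and Lemma 7, this gives $\|G-G^\infty(\Theta_*)\|_M\lesssim\epsilon+m^{-1/2}$. Now apply (2) to $\Theta_*$, for which $\operatorname{trace}P=J_\eta$. ∎

**Lemma 12** *With probability at least $1-\delta/2$, $\mathbb I_{\{\mathcal E\}}R_2\le Cb_2\log T$.*

**Proof** If $t_0>T$, then $R_2=0$. Otherwise condition on the history at $t_0$ and put $T'=T-t_0$. By causality,

$$\sum_{t=0}^{T'}c_t\le\Big\|G\sum_{t=0}^{T'}w_t\zeta^t\Big\|_M^2=\sum_{s,t=0}^{T'}w_t^\top\Gamma_{ts}w_s.$$

The symmetric block matrix $\Gamma$ is determined at time $t_0$. It satisfies $\|\Gamma\|\le\|M^{1/2}G\|_\infty^2\lesssim1$ and $\operatorname{trace}\Gamma_{tt}=\|G\|_M^2$. We use each part of Lemma 15 once, with failure probability $\delta/6$.

By part (b) and Lemma 11, the diagonal terms sum to at most

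$$T'J_\eta+C\big(b_2+T\epsilon^2+T/m+\sqrt{T\ell}+\ell\big)\le T'J_\eta+O(b_2).$$

The other terms sum to $2\sum_{t\ge1}a_t^\top w_t$, where $a_t=\sum_{s<t}\Gamma_{ts}w_s$. Repeatedly halving the index set writes the strictly lower triangular part of $\Gamma$ as a sum of $O(\log T)$ matrices. Each consists of submatrices of $\Gamma$ on disjoint rows and disjoint columns, so each has norm at most $\|\Gamma\|$. With part (a), this gives

$$\sum_t\|a_t\|^2\lesssim(T+b_2)\log^2T.$$

Part (c) with $\lambda=\sqrt{\ell/(T+b_2)}/\log T$ now bounds these terms by $C\sqrt{\ell(T+b_2)}\log T\lesssim b_2\log T$. ∎

### 4.5. Bounding $R_3$

**Lemma 13** *In cases (i) and (ii) of Theorem 2, $R_3\lesssim\sqrt T$. In case (iii), $R_3\le C'$.*

**Proof** Put $M_0=\operatorname{diag}(Q,R)$, and set $\kappa=1$ in case (ii). We first show that, in cases (i) and (ii), every $z$ of length $n+1$ satisfies

$$\|z\|_2^2\lesssim\kappa\big(\|z\|_{M_0}^2+\|D_*z\|_2^2\big).$$

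In case (i), $\|u\|_2^2\le\kappa\|z\|_{M_0}^2$. The states are recovered from $u$ and $D_*z$ by $n$ steps of the system recursion, which gives the inequality.

In case (ii), the set of admissible $(\Theta_*,Q,R)$ is compact. It therefore suffices to exclude a $z\ne0$ with $D_*z=0$ and $M_0z=0$. Since $d=1$, the kernel of $D_*$ over the field of rational functions has dimension one. Such a $z$ would thus force $M_0y=0$ for every polynomial $y$ with $D_*y=0$. But any vector $(x,u)$ is a coefficient of such a $y$: steer from zero to $x$, apply $u$, and steer back to zero. Then $M_0=0$, contrary to the normalization.

Now take $\eta'\in(0,\eta]$. Let $G$ be the optimal response of $\Theta_*$ of length $m$ for $M'=M_0+\eta'I$. By (2) and Lemma 7, $\|G\|_{M'}^2\le J_{\eta'}+C/m\lesssim1$. Lemma 8, applied with $M'$ and $W=(c/\kappa)I$, gives $\|G\|_2^2\lesssim\kappa m^{2n}$. By (2) again,

$$J_\eta\le\|G\|_M^2\le J_{\eta'}+C/m+C\eta\kappa m^{2n}.$$

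Letting $\eta'\downarrow0$ and substituting $m$ and $\eta$ gives $R_3\lesssim\sqrt T$.

For (iii), the function $\eta\mapsto J_\eta-J_*$ is continuous on $[0,1]$ and vanishes at zero. It is semialgebraic, because for $\eta>0$ it is defined through the unique positive definite Riccati solution.

The Łojasiewicz inequality (Bochnak et al., 1998, Corollary 2.6.7) states the following. If $f,g$ are continuous semialgebraic functions on a compact semialgebraic set and $g$ vanishes wherever $f$ does, then some positive power of $|g|$ is at most a constant multiple of $|f|$. Hence $J_\eta-J_*\le a\eta^\alpha$ for some $a,\alpha>0$ depending on the instance. Finally, $a(T+1)e^{-\alpha\sqrt T}$ is bounded in $T$. ∎

### 4.6. Putting Everything Together

**Proof of Theorem 2** Combine Lemmas 10 and 12 with $\mathbb P(\mathcal E)\ge1-\delta/2$. For every $\eta\in(0,1]$ and every sufficiently large $\Lambda$, with probability at least $1-\delta$,

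$$R(T)\le C\Lambda^2\Big(\sqrt{T\ell}\,\log T+\ell\log(T/\eta)\Big)+(T+1)(J_\eta-J_*).\tag{7}$$

For constant $\Lambda$ we have $\ell\lesssim\log(T/\delta)$. The three cases follow from Lemma 13 and the three choices of $\eta$. ∎

## Appendix A. Tools from Probability

In this appendix time may be counted from any stopping time. Probabilities are conditional on the history at that time.

**Theorem 14 (Abbasi-Yadkori et al., 2011, Theorem 1)** *Let $(z_t)$ be adapted, let $V_0\succ0$ be fixed at time zero, and put $V_k=V_0+\sum_{t<k}z_tz_t^\top$. Under A1, for each $j$, with probability at least $1-\delta$, for all $k$,*

$$\Big\|V_k^{-1/2}\sum_{t<k}z_tw_{t+1,j}\Big\|^2\le L^2\log\frac{\det V_k}{\delta^2\det V_0}.$$

**Lemma 15** *Let $k$, $s\ge1$, $\lambda>0$ and symmetric matrices $\Gamma_t$ with $\|\Gamma_t\|\lesssim1$ be fixed at time zero. Let $a_t$ be $\mathcal F_{t-1}$-measurable. With sums over $1\le t\le k$, each of the following holds with probability at least $1-e^{-s}$:*

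*(a) $\sum\|w_t\|^2\le C(k+s)$;*

*(b) $\sum(w_t^\top\Gamma_tw_t-\operatorname{trace}\Gamma_t)\le C(\sqrt{ks}+s)$;*

*(c) $\sum a_t^\top w_t\le\frac12\lambda nL^2\sum\|a_t\|^2+s/\lambda$.*

**Proof** Hölder's inequality and A1 give $\mathbb E[e^{a^\top w_t}|\mathcal F_{t-1}]\le e^{nL^2\|a\|^2/2}$. Markov's inequality for the resulting exponential supermartingale proves (c).

The summand $X_t$ in (b) has conditional mean zero, and sub-Gaussianity gives $\mathbb E[e^{c|X_t|}|\mathcal F_{t-1}]\le C$. Expanding the exponential yields $\mathbb E[e^{\theta X_t}|\mathcal F_{t-1}]\le e^{C\theta^2}$ for $0\le\theta\le c/2$. Hence $\sum X_t\le Ck\theta+s/\theta$ with probability at least $1-e^{-s}$. Optimizing $\theta$ proves (b). Part (a) is the case $\Gamma_t=I$. ∎

## Appendix B. Consequences of Controllability

**Proof of Lemma 5** On $\mathcal S'$, a state $\xi$ can be steered to zero, or reached from zero, in $n$ steps by a trajectory of norm $O(\|\xi\|)$. First take $v=\xi\zeta^t$.

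- If $t<n$, set $x_t=\xi$ and steer to zero. This uses the times $t,\dots,t+n-1$.
- If $n\le t\le k$, start from $x_{t-n}=0$ and steer so that $\Theta^\top z_{t-1}=-\xi$. This uses the times $t-n,\dots,t-1$.

Set $z$ to zero at all other times. In both cases $z$ has length $k$ and $D_\Theta z=v$. For general $v$, add these solutions. At most $2n$ of them are nonzero at any one time, so $\|z\|_2\lesssim\|v\|_2$. The case $t=0$ supplies the columns of $G^0$. ∎

**Lemma 16** *Run the probe with unit pulses, no noise and zero initial state. Let $Z$ have columns $z_t$ for $t<d(n+1)$. Then $cI\preceq ZZ^\top\preceq CI$.*

**Proof** By compactness of $\mathcal S$, it suffices to show that $Z$ has rank $p$. Let $(\xi,\omega)$ be orthogonal to every column. Suppose inductively that $\xi^\top A_*^iB_*e_{j'}=0$ for all $i\ge0$ and $j'<j$. The column at the $j$th pulse gives $\omega_j=0$. The next $n$ columns give $\xi^\top A_*^iB_*e_j=0$ for $i<n$, and the Cayley–Hamilton theorem extends this to all $i$. Thus $\omega=0$, and controllability gives $\xi=0$. ∎

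## Appendix C. Proof of Lemma 8

Let $F$ be the $(p+n)\times p$ polynomial matrix obtained by stacking $M^{1/2}$ on $D_\Theta$, so that $N_\Theta(z)=\|Fz\|_2$. Only $n$ of its rows are nonconstant, and these have degree one. Hence every minor has degree at most $n$.

Choose a $p\times p$ submatrix $F_0$ whose determinant $\mu$ has the largest value of $\|\mu\|_2$. This value is positive because $M\succ0$. Put $Y=\operatorname{adj}(F_0)/\|\mu\|_2$, which has length $n+1$.

By Cramer's rule, each entry of $FY$ is zero or, up to sign, a $p\times p$ minor of $F$ divided by $\|\mu\|_2$. Thus $\|FY\|_2\lesssim1$. The hypothesis, applied to the columns of $Y$, gives $\|Y\|_W\lesssim1$, and hence $\|W^{1/2}Y\|_\infty\lesssim1$. Since $\mu z=\|\mu\|_2\,YF_0z$, we obtain

$$\|\mu W^{1/2}z\|_2\lesssim\|\mu\|_2\,N_\Theta(z).\tag{8}$$

It remains to divide by $\mu$. For any complex $h$ of length $k'$ and any $\alpha\in\mathbb C$,

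$$\|(\zeta-\alpha)h\|_2\ge\max(1,|\alpha|)\,\|h\|_2/k'.\tag{9}$$

Indeed, if $|\beta|\le1$, then $h$ consists of the first $k'$ coefficients of $(1-\beta\zeta)h\sum_{j<k'}(\beta\zeta)^j$. So $\|h\|_2\le k'\|(1-\beta\zeta)h\|_2$. For $|\alpha|\ge1$, take $\beta=1/\alpha$. For $|\alpha|<1$, reverse the order of the coefficients and take $\beta=\alpha$.

Write $\mu=a\prod_i(\zeta-\alpha_i)$, with at most $n$ factors. Then $\|\mu\|_2\le2^n|a|\prod_i\max(1,|\alpha_i|)$. Applying (9) once for each factor gives

$$\|\mu W^{1/2}z\|_2\ge\frac{\|\mu\|_2\,\|z\|_W}{(2(k+n))^n}.$$

Comparing this with (8) proves the lemma. ∎

## Appendix D. Proof of Theorem 3

Put $f_t=\Theta_*^\top z_t$, so that $\sum_{t\le T}c_t\ge\sum_{t<T}\|f_t+w_{t+1}\|^2$. The variable $\exp(-\frac12\sum f_t^\top w_{t+1}-\frac18\sum\|f_t\|^2)$ has mean at most one. So with probability at least $1-e^{-5}$,

$$2\sum f_t^\top w_{t+1}\ge-\tfrac12\sum\|f_t\|^2-20.$$

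By the central limit theorem, $\sum_{t=1}^T\|w_t\|^2\ge2T+\sqrt T$ with probability at least $0.3$ for large $T$. Hence, on any system with $J_*\le2+2/T$, with probability at least $0.29$,

$$R(T)\ge\sqrt T+\tfrac12\sum_{t<T}\|f_t\|^2-26.\tag{10}$$

If $\kappa<T^2$, take $A_*=0$ and $B_*=I$. Then $J_*\le2$ and $\log\kappa\le2\log T$, so (10) proves the claim.

Suppose now that $\kappa\ge T^2$. Put $\alpha=\kappa^{-1/4}$ and, for $\theta\in[0,1]$, consider

$$A=\begin{pmatrix}0&0\\1&0\end{pmatrix},\qquad B_\theta=\begin{pmatrix}1&\theta\\0&\alpha\end{pmatrix},\qquad f_t(\theta)=\begin{pmatrix}u_{t,1}+\theta u_{t,2}\\x_{t,1}+\alpha u_{t,2}\end{pmatrix}.$$

These systems lie in $\mathcal S$, because their Frobenius norms are at most 2 and their controllability matrices contain the columns $e_1$ and $e_2$. The feedback $u_t=(\theta,-1)^\top x_{t,1}/\alpha$ makes $f_t(\theta)=0$. Therefore $J_*\le2+2\kappa^{-1/2}\le2+2/T$.

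Let $\tau=\lfloor\min(T,\frac1{16}\log\kappa)\rfloor$, which tends to infinity with $T$. Define the sets of paths

$$\mathcal A_\theta=\Big\{\sum_{t<\tau}\|f_t(\theta)\|^2\le\frac\tau{16}\Big\},\qquad \mathcal B=\Big\{\sum_{t=1}^\tau\|x_t\|^2\le4\tau,\ \ \sum_{t<\tau}x_{t,1}^2\ge\frac\tau4\Big\}.$$

Let $\mathbb P_\theta$ be the law of the path up to time $\tau$ under parameter $\theta$. On $\mathcal A_\theta$, the sequences $(x_t)_{t=1}^\tau$ and $(w_t)_{t=1}^\tau$ differ by at most $\sqrt\tau/4$ in Euclidean norm. The law of large numbers then gives $\mathbb P_\theta(\mathcal A_\theta\setminus\mathcal B)\to0$, uniformly in $\theta$ and in the controller.

On $\mathcal A_\theta\cap\mathcal B$, the second coordinate of $f_t(\theta)$ forces

$$\Big(\sum_{t<\tau}u_{t,2}^2\Big)^{1/2}\ge\frac{\sqrt\tau}{4\alpha}.$$

If the same path also lies in $\mathcal A_{\theta'}$, the first coordinate forces $|\theta-\theta'|\le2\alpha$. So each path in $\mathcal B$ lies in $\mathcal A_\theta$ for a set of $\theta$ of measure at most $2\alpha$.

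Let $\mathbb Q$ be the law of the path when the same controller is shown independent standard Gaussian states. On $\mathcal B$,

$$\frac{d\mathbb P_\theta}{d\mathbb Q}=\exp\Big(\tfrac12\sum_{t<\tau}\big(\|x_{t+1}\|^2-\|x_{t+1}-f_t(\theta)\|^2\big)\Big)\le e^{2\tau}\le\kappa^{1/8}.$$

By Fubini's theorem,

$$\int_0^1\mathbb P_\theta(\mathcal A_\theta\cap\mathcal B)\,d\theta\le2\alpha\kappa^{1/8}\le2T^{-1/4}.$$

For large $T$, some $\theta$ therefore has $\mathbb P_\theta(\mathcal A_\theta)\le0.04$. For this system, (10) gives $R(T)\ge\sqrt T+\tau/32-26$ with probability at least $1/4$. ∎
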